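# On the Secrecy Rate Region for the Interference Channel with a Public Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters with no shared randomness use an interference channel with an external eavesdropper, under weak joint secrecy. We ask what they gain from a finite-input *public* channel, whose single output goes to both receivers and to the eavesdropper. If this output leaves independent inputs independent, they gain nothing. All other public channels give one and the same region when freely available. For discrete main channels, finitely many public uses per main use then give a single-letter formula for the largest secrecy rate of each user. They give the entire region when the receivers coincide or are deterministic. For the Gaussian channel with unlimited public uses, we find the entire region for all gains and powers: it is that of a two-antenna transmitter with a diagonal covariance constraint. We also show that two channels of zero secrecy capacity can together have arbitrarily large secrecy capacity, and that on fixed alphabets no fixed number of letters lets the cooperative binning region detect positive capacity.

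## I. Introduction

We study the two-user interference channel with an external eavesdropper (IC-EE). Koyluoglu and El Gamal [1], [2] gave an inner bound for this channel based on cooperative binning and channel prefixing, which extends cooperative jamming [3] and noise forwarding [4]. They concluded that interference can improve secrecy. In those schemes, interference helps because it harms the eavesdropper more than the intended receiver.

Here we ask whether interference still helps when everyone hears it *identically*. We place a public channel beside the IC-EE. Both transmitters drive it, and both receivers and the eavesdropper see its output. The transmitters hear nothing. Such a channel has zero secrecy capacity, and it is useless to a single transmitter.

The answer is a dichotomy. A public channel without interference changes nothing. One with any interference, however weak or noisy, is as good as every other when its uses are free. It lets the two transmitters act as one encoder whose two inputs must be independent on average. This yields exact capacity results with no ordering assumed between the receivers and the eavesdropper (Theorems 5 and 12). The scheme starts from the two ways of adding randomness in [1]. Each transmitter encodes a bit by sending either a random codeword or fresh noise, and the public output reveals essentially only the AND of the two bits.

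The closest classical work is that of Wiese and Boche [5]. They reach the single-sender secrecy capacity of a multiple-access channel through conferencing links hidden from the eavesdropper, and they give a channel whose inner bound vanishes without conferencing. Our transmitters have no link between them. The question parallels Smith's quantum private capacity with a symmetric side channel [6], where it was left open whether a bounded side channel suffices. Our single-letter formula is the one-way key rate of Ahlswede and Csiszár [7], although no terminal here observes the source. Superactivation of secrecy capacity is known for arbitrarily varying channels [8] and quantum channels [9], and is impossible for memoryless classical channels with one sender [10].

The proofs use two secure-computation lemmas, which we prove in full. The first borrows the idea of amplifying a leaky encoding from work on additive randomized encodings [11], [12]. The second uses algebraic-geometric secret sharing [13], in the manner of constant-rate oblivious transfer [14].

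Section II gives the model. Section III treats discrete memoryless channels, Section IV treats the Gaussian channel, and Section V concludes.

## II. System Model

Boldface denotes sequences, logarithms are binary, $[x]^+=\max\{0,x\}$, and $\gamma(x)=\frac12\log(1+x)$. Distances between laws are in total variation. If $V,V'$ take values in a finite set $\mathcal V$, and the laws of $(V,Y)$ and $(V',Y')$ are within $\delta\le\frac12$, a maximal coupling gives
$$|H(V|Y)-H(V'|Y')|\le\delta\log|\mathcal V|+H_2(\delta),\tag{1}$$
where $H_2$ is the binary entropy.

An IC-EE $\mathsf W$ is a memoryless channel $p(y_1,y_2,y_e|x_1,x_2)$. It is *discrete* if all alphabets are finite. Transmitter $k$ encodes a uniform message $W_k$ of rate $R_k$ using private randomness. The two messages and the two sources of randomness are independent. As in [1], $(R_1,R_2)$ is achievable if each receiver $k$ decodes $W_k$ with vanishing error probability and
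$$I(W_1,W_2;\mathbf Y_e)=o(n).$$
The closure of the achievable set is $\mathbb C(\mathsf W)$. It is convex by time sharing. Products and powers of channels denote independent parallel uses.

A *public channel* $\mathsf G$ has finite input alphabets and a law $g(z|a_1,a_2)$. Its output $Z$ is finite, or real with a density, and is given to both receivers and the eavesdropper. Thus $\mathsf G$ is an IC-EE with $\mathbb C(\mathsf G)=\{(0,0)\}$.

**Definition 1.** $\mathsf G$ is *interfering* if $I(A_1;A_2|Z)>0$ for independent uniform inputs $A_1,A_2$.

Equivalently, $\mathsf G$ is non-interfering when $g(z|a_1,a_2)=\alpha_z(a_1)\beta_z(a_2)$ for almost every $z$. Two separate public links are non-interfering. The channel $Z=A_1+A_2+N$, with $A_k=\pm1$ and Gaussian noise of any variance, is interfering.

**Definition 2.** $\mathbb C(\mathsf W|\mathsf G)$ is the closure of $\bigcup_{\ell\ge1}\mathbb C(\mathsf W\times\mathsf G^\ell)$.

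### A. The Gaussian Channel in Standard Form

The Gaussian IC-EE of [1] has outputs $Y_r=h_r^TX+N_r$ for $r=1,2,e$, where $X=(X_1,X_2)^T$, $N_r\sim\mathcal N(0,1)$, and
$$h_1=(1,\sqrt{c_{21}})^T,\qquad h_2=(\sqrt{c_{12}},1)^T,\qquad h_e=(\sqrt{c_{1e}},\sqrt{c_{2e}})^T.$$
Every codeword of user $k$ has average power at most $P_k>0$. We put $\Sigma=\operatorname{diag}(P_1,P_2)$.

## III. The Discrete Memoryless Channel with a Public Side Channel

Consider a Markov chain $(U,V_1,V_2)\to(X_1,X_2)\to(Y_1,Y_2,Y_e)$ with $V_1,V_2$ finite, and put
$$\begin{aligned}r_1&=[H(V_1|U,V_2,Y_e)-H(V_1|U,Y_1)]^+,\\ r_2&=[H(V_2|U,Y_e)-H(V_2|U,Y_2)]^+.\end{aligned}\tag{2}$$
Let $\mathcal P^*$ be the set of laws $p(x_1)p(x_2)p(u,v_1,v_2|x_1,x_2)$ on finite alphabets. The inputs are independent, but every auxiliary variable may depend on both of them.

**Definition 3.** $\mathcal R^*(\mathsf W)$ is the union of the rectangles $[0,r_1]\times[0,r_2]$ over $\mathcal P^*$.

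**Definition 4.** For $k=1,2$,
$$\Gamma_k=\max_{p(x_1)p(x_2)p(u,v|x_1,x_2)}\ I(V;Y_k|U)-I(V;Y_e|U).$$

It suffices to take $|\mathcal U|,|\mathcal V|\le|\mathcal X_1||\mathcal X_2|$. To see this, apply the support lemma to $V$ for each value of $U$, and then to $U$, preserving the input law and the objective each time.

**Theorem 5.** *Let $\mathsf W$ be a discrete IC-EE and $\mathsf G$ a public channel.*

1. *If $\mathsf G$ is non-interfering, then $\mathbb C(\mathsf W|\mathsf G)=\mathbb C(\mathsf W)$.*

2. *If $\mathsf G$ is interfering, then $\mathbb C(\mathsf W|\mathsf G)$ is the closure of $\bigcup_n\frac1n\mathcal R^*(\mathsf W^n)$. In particular, it does not depend on $\mathsf G$.*

3. *If $\mathsf G$ is interfering, there is a finite $\ell_0$, depending only on $\mathsf G$, $|\mathcal X_1|$ and $|\mathcal X_2|$, such that the following hold for every $\ell\ge\ell_0$.*

   *(a) The largest $R_k$ in $\mathbb C(\mathsf W\times\mathsf G^\ell)$ is $\Gamma_k$.*

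   *(b) If $Y_1=Y_2$, then $\mathbb C(\mathsf W\times\mathsf G^\ell)$ consists of the nonnegative pairs with $R_1+R_2\le\Gamma_1$.*

   *(c) If $Y_1,Y_2$ are functions of $(X_1,X_2)$, then $\mathbb C(\mathsf W\times\mathsf G^\ell)$ is the closure of the set of nonnegative pairs with*
   $$R_k\le H(Y_k|Y_e,Q)\quad(k=1,2),\qquad R_1+R_2\le H(Y_1,Y_2|Y_e,Q)$$
   *for some $p(q)p(x_1|q)p(x_2|q)$.*

The next three subsections contain the proof.

### A. Binning

**Lemma 6.** *For any Markov chain as in (2), with $U$, the inputs and the outputs finite or Euclidean:*

*(a) Rates approaching $(r_1,r_2)$ are achievable by a joint encoder that knows both messages and controls both inputs.*

*(b) If $(V_1,X_1)$ and $(V_2,X_2)$ are independent given $U$, separate encoders suffice.*

*(c) If sets $\mathcal E_n$ contain the i.i.d. input with probability tending to one, the same can be required of the code's input.*

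*Proof.* We follow the method of [15]. Let $(\mathbf V,\mathbf Y)$ be i.i.d. with $V$ finite, and bin $\mathbf V$ at random at rate $\beta$. If $\beta>H(V|Y)$, the bin index and $\mathbf Y$ determine $\mathbf V$ with vanishing expected error. If $\beta<H(V|Y)$, the index is uniform and independent of $\mathbf Y$ up to vanishing expected distance. These standard facts use only the law of large numbers for $\log p(V|Y)$, so $Y$ need not be finite.

If $r_k>0$, take $R_k<r_k$. Bin $\mathbf V_k$ into an index $K_k$ of rate $R_k$ and an index $F_k$ of rate $H(V_k|U,Y_k)+(r_k-R_k)/2$. If $r_k=0$, let both indices be constant.

For suitable fixed binnings, $K_k$ is decodable from $(F_k,\mathbf U,\mathbf Y_k)$. Also, $(K_1,F_1)$ is asymptotically uniform and independent of $(\mathbf U,\mathbf V_2,\mathbf Y_e)$, and $(K_2,F_2)$ is asymptotically uniform and independent of $(\mathbf U,\mathbf Y_e)$.

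Put $\Omega=(F_1,F_2,\mathbf U)$. By averaging, there are values $\omega=\omega_n$ such that, given $\Omega=\omega$:

- both decoding errors and $\Pr\{\mathbf X\notin\mathcal E_n\}$ vanish;
- $(K_1,K_2)$ is uniform and independent of $\mathbf Y_e$, up to vanishing distance.

Encode $(w_1,w_2)$ by drawing $\mathbf X$ from its law given $K_1=w_1$, $K_2=w_2$ and $\Omega=\omega$, with an arbitrary choice where this is undefined. Making the messages exactly uniform changes the joint law by $o(1)$. This gives reliability and (c), and (1) gives secrecy. Under the hypothesis of (b), the encoding law factors as $\prod_kp(\mathbf x_k|w_k,f_k,\mathbf u)$. ∎

### B. Prefixing the Public Channel

Let $\mathsf H$ be a public channel with inputs $b_k\in\mathcal B_k$ and output $T$ in a finite set $\mathcal T$. We say that $\mathsf G^L$ *$\delta$-simulates* $\mathsf H$ if there are independent prefixes $p(\mathbf a_k|b_k)$ and randomized maps $\Phi,\Psi$ such that, for every $(b_1,b_2)$:

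- the law of $\Phi(\mathbf Z)$ is within $\delta$ of the law of $T$;
- the law of $\Psi(T)$ is within $\delta$ of the law of $\mathbf Z$.

Thus $\mathbf Z$ reveals $T$ and almost nothing else. Errors add when simulations are run in parallel or substituted into one another.

**Lemma 7.** *Let $\mathsf G$ be interfering. For every function $f:\mathcal B_1\times\mathcal B_2\to\mathcal T$ and every $\delta>0$, some $\mathsf G^L$ $\delta$-simulates $T=f(b_1,b_2)$.*

*Proof.* We first simulate the AND of two bits. For independent uniform inputs, let $P_Z$ be the output law, $I_k=I(A_k;Z)$, and $\Delta=I(A_1;A_2|Z)>0$. Then $I(A_1,A_2;Z)=I_1+I_2+\Delta$.

Give transmitter $k$ a codebook of $\lceil2^{m(I_k+\Delta/3)}\rceil$ independent uniform words of length $m$. For bit 1 it sends a random codeword. For bit 0 it sends fresh uniform noise.

On bits $(0,0)$ the output law is $P_Z^m$. On $(1,0)$ or $(0,1)$, a codebook of rate above $I_k$ drives the memoryless channel $A_k\to Z$. By the soft covering lemma [16], the expected distance of the output law from $P_Z^m$ then vanishes.

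Let $\Phi$ output 1 when some pair of codewords satisfies
$$g^m(\mathbf z|\mathbf a_1,\mathbf a_2)\ge2^{m(I_1+I_2+5\Delta/6)}P_Z^m(\mathbf z).$$
On bits $(1,1)$, the probability of this event, averaged over codebooks, tends to one by the law of large numbers. Under $P_Z^m$ it is at most $4\cdot2^{-m\Delta/6}$, by Markov's inequality and a union bound. Fix good codebooks. Let $\Psi(0)$ have law $P_Z^m$, and let $\Psi(1)$ have the output law on $(1,1)$. This simulates AND with arbitrarily small error.

It remains to simulate $f$ with exact AND gates. Treating output bits separately, assume that $f$ is binary. Put $d=|\mathcal B_2|$, let $u=(f(b_1,b))_{b\in\mathcal B_2}$, and let $v$ be the unit vector at $b_2$. Then
$$f(b_1,b_2)=\langle u,v\rangle.\tag{3}$$
Transmitter 2 draws $v_1,\dots,v_m\in\mathbb F_2^d$ uniformly with sum $v$. Transmitter 1 draws bits $\rho_1,\dots,\rho_m$ uniformly with sum 0. For each $j$ and each $w\in\mathbb F_2^d$, they feed $\langle u,w\rangle+\rho_j$ and $\mathbf 1\{v_j=w\}$ into an AND gate.

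The outputs are equivalent to the bits $c_j=\langle u,v_j\rangle+\rho_j$, together with those $v_j$ for which $c_j=1$. The vector $(c_j)$ is uniform with parity $f(b_1,b_2)$, and is independent of $(v_j)$. Unless every $c_j$ is 1, the disclosed vectors are independent and uniform. So the outputs determine $f(b_1,b_2)$, and can be generated from it with error at most $2^{1-m}$. ∎

The cost in Lemma 7 grows as $\delta\to0$. The next lemma removes this dependence, which is what makes $\ell_0$ finite.

**Lemma 8.** *Let $\mathsf G$ be interfering, and let $\mathsf H$ be a finite public channel. There is an $\ell$, depending only on $\mathsf G$, $|\mathcal B_2|$ and $|\mathcal T|$, such that $\mathsf G^{\ell n}$ $\delta_n$-simulates $\mathsf H^n$, with $\delta_n\to0$ along an infinite sequence of $n$.*

*Proof.* Write $T$ as a function of $(b_1,b_2)$ and a finite random seed, and let transmitter 1 draw the seed. Treat the $\lceil\log|\mathcal T|\rceil$ output bits separately. By (3), it suffices to simulate $t_i=\langle u_i,v_i\rangle$, $i=1,\dots,n$, which we compute over $\mathbb F=\mathbb F_{256}$.

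*The gate.* Consider the gate with inputs $(a,\rho)\in\mathbb F^d\times\mathbb F$ and $b\in\mathbb F^d$, and with value $\langle a,b\rangle+\rho$. It has $\kappa=256^{2d+1}$ input pairs. By Lemma 7, some $\mathsf G^L$ simulates it with error $1/(24\kappa)$, where $L$ depends only on $\mathsf G$ and $d$.

Let $P_s$ be the law of the public output on the input pair $s$. All $P_s$ with gate value $t$ lie within $1/(24\kappa)$ of one law, so their pointwise minimum has mass at least $23/24$. Hence
$$P_s=\tfrac{23}{24}E_t+\tfrac1{24}P'_s\tag{4}$$
for probability laws $E_t$ and $P_s'$. We may therefore regard each use of the gate as *exposed* with probability $1/24$, independently of everything else. The output law of an unexposed gate depends only on its value.

*The code.* There are curves over $\mathbb F_{256}$ of unbounded genus $n$ whose number of rational points, divided by $n$, tends to 15 [17]. On such a curve of large genus, choose distinct rational points $\xi_\infty$, $\xi_1,\dots,\xi_n$ and $\xi'_1,\dots,\xi'_{12n}$.

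Let $\mathcal L_m$ be the space of functions with a pole of order at most $m$ at $\xi_\infty$ and no other pole. By the Riemann–Roch theorem, evaluation of $\mathcal L_{4n}$ at any $2n$ or fewer of the other points is onto. A nonzero element of $\mathcal L_{8n}$ has at most $8n$ zeros.

Transmitter 1 draws $\alpha\in\mathcal L_{4n}^d$ uniformly subject to $\alpha(\xi_i)=u_i$ for all $i$. It independently draws $\rho\in\mathcal L_{8n}$ uniformly subject to $\rho(\xi_i)=0$. Transmitter 2 draws $\beta\in\mathcal L_{4n}^d$ uniformly subject to $\beta(\xi_i)=v_i$. They feed the values of $\alpha,\rho,\beta$ at $\xi_j'$ into gate $j$. That gate has value $\zeta(\xi'_j)$, where
$$\zeta=\langle\alpha,\beta\rangle+\rho\in\mathcal L_{8n},\qquad\zeta(\xi_i)=t_i.$$
This takes $12Ln$ uses of $\mathsf G$.

*The map $\Phi$.* With probability tending to one, at most $n$ of the $12n$ gate values are decoded wrongly. Distinct elements of $\mathcal L_{8n}$ differ at $4n$ or more of the points $\xi'_j$. So $\zeta$, and hence $\mathbf t$, is recovered.

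*The map $\Psi$.* By (4), the public output is a fixed randomized function of $\zeta$, the exposed set $\Lambda$, and the values of $\alpha,\beta$ on $\Lambda$. Indeed, these data determine the values of $\rho$ on $\Lambda$.

The function $\zeta$ is uniform subject to $\zeta(\xi_i)=t_i$, and is independent of $(\alpha,\beta,\Lambda)$. If $|\Lambda|\le n$, the values of $\alpha,\beta$ on $\Lambda$ are uniform whatever the inputs are. The public output can therefore be generated from $\mathbf t$ with error at most $\Pr\{|\Lambda|>n\}$. This tends to zero, since $|\Lambda|$ is binomial with mean $n/2$. ∎

### C. Proof of the Main Result

Neither transmitter can compute the auxiliary variables of a law in $\mathcal P^*$. We use the public output to tie $V_k$ to a variable that transmitter $k$ does know.

**Lemma 9.** *Let $\mathsf G$ be interfering, and let $\mathsf W$ have finite inputs and finite or real outputs. For every law in $\mathcal P^*$, we have $(r_1,r_2)\in\mathbb C(\mathsf W\times\mathsf G^\ell)$, where $\ell$ depends only on $\mathsf G$ and the alphabet sizes of $X_2,U,V_1,V_2$. This remains true under power constraints $P_k>\mathbb EX_k^2$.*

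*Proof.* Identify the alphabet of $V_k$ with a cyclic group. Define a public channel $\mathsf H$ with inputs $(x_1,m_1)$ and $(x_2,m_2)$. It draws $(U,V_1,V_2)$ from $p(\cdot|x_1,x_2)$ and outputs
$$T=(U,\ V_1+m_1,\ V_2+m_2).$$
Let $X_k\sim p(x_k)$ and let $M_k$ be uniform, all independent. The pair $(V_1+M_1,V_2+M_2)$ is independent of $(U,V_1,V_2,Y_1,Y_2,Y_e)$. Given this pair, $M_k$ and $V_k$ determine each other. Therefore
$$\begin{aligned}H(M_k|T,Y_k)&=H(V_k|U,Y_k),\\ H(M_2|T,Y_e)&=H(V_2|U,Y_e),\\ H(M_1|T,M_2,Y_e)&=H(V_1|U,V_2,Y_e).\end{aligned}$$

Transmitter $k$ draws $n$ independent copies of $(X_k,M_k)$. It sends $\mathbf X_k$ over $\mathsf W^n$, and feeds $(\mathbf X_k,\mathbf M_k)$ into the simulation of $\mathsf H^n$ from Lemma 8. Given these inputs, the outputs of $\mathsf W^n$ are independent of the public output. Data processing and (1), applied with $\Phi$, give
$$H(\mathbf M_k|\mathbf Z,\mathbf Y_k)\le nH(V_k|U,Y_k)+o(n).$$
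Applied with $\Psi$, they give
$$\begin{aligned}H(\mathbf M_2|\mathbf Z,\mathbf Y_e)&\ge nH(V_2|U,Y_e)-o(n),\\ H(\mathbf M_1|\mathbf Z,\mathbf M_2,\mathbf Y_e)&\ge nH(V_1|U,V_2,Y_e)-o(n).\end{aligned}$$

Apply Lemma 6(b) to $(\mathsf W\times\mathsf G^\ell)^n$, with auxiliary variables $\mathbf M_1,\mathbf M_2$ and constant $U$. It yields rates at least $r_k-o(1)$ per use. Since $\ell$ is fixed and the capacity region is closed, the claim follows.

By Lemma 6(c), the power constraints hold with probability tending to one. Each transmitter replaces a violating input by zero, which changes the joint law by $o(1)$. ∎

*Proof of Theorem 5.* Take codes achieving $(R_1,R_2)$ on $\mathsf W\times\mathsf G^\ell$, and let $\mathbf Z$ collect all public outputs. Then $(\mathbf Z,W_1,W_2)\to(\mathbf X_1,\mathbf X_2)\to(\mathbf Y_1,\mathbf Y_2,\mathbf Y_e)$ is a Markov chain. Let $r_k^{(n)}$ denote (2) for $\mathsf W^n$ with $(U,V_1,V_2)=(\mathbf Z,W_1,W_2)$. Fano's inequality and secrecy give
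$$nR_k\le r_k^{(n)}+o(n),\tag{5}$$
$$nR_k\le I(W_k;\mathbf Y_k|\mathbf Z)-I(W_k;\mathbf Y_e|\mathbf Z)+o(n),\tag{6}$$
$$n(R_1+R_2)\le I(W_1,W_2;\mathbf Y_1,\mathbf Y_2|\mathbf Z)-I(W_1,W_2;\mathbf Y_e|\mathbf Z)+o(n).\tag{7}$$

*Part 1.* The likelihood of $\mathbf Z$ factors between the transmitters. Hence $(W_1,\mathbf X_1)$ and $(W_2,\mathbf X_2)$ remain independent given $\mathbf Z$. Lemma 6(b) for $\mathsf W^n$, together with (5), gives $(R_1,R_2)\in\mathbb C(\mathsf W)$. The reverse inclusion is immediate.

For the other parts, replace a real-valued $\mathbf Z$ by a fine enough finite quantization. This preserves (5)–(7) and the Markov chain.

*Part 2.* Since $\mathbf X_1$ and $\mathbf X_2$ are independent, (5) is the converse. Lemma 9 applied to $\mathsf W^n$ gives achievability.

*Part 3.* Let $\ell_0$ be given by Lemma 9 for auxiliary alphabets of size $|\mathcal X_1||\mathcal X_2|$, taking the larger value over the two orders of the users.

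Choosing $V_k=V$ and making the other $V_j$ constant achieves $\Gamma_k$. Time sharing then gives the triangle in (b). For (c), take $V_k=Y_k$ and constant $U$. This achieves $\big(H(Y_1|Y_2,Y_e),H(Y_2|Y_e)\big)$. Exchanging the users and time sharing give the stated region.

For the converses we use the identity of Csiszár and Körner [10]:
$$I(V;\mathbf Y|\mathbf Z)-I(V;\mathbf Y_e|\mathbf Z)=\sum_{i=1}^n\big[I(V;Y(i)|U_i)-I(V;Y_e(i)|U_i)\big],\tag{8}$$
where $U_i=(\mathbf Z,Y(1),\dots,Y(i-1),Y_e(i+1),\dots,Y_e(n))$.

Take $Y=Y_k$, and $V=W_k$ or $V=(W_1,W_2)$. The inputs $X_1(i),X_2(i)$ are independent, and $(U_i,V)\to X(i)\to(Y_k(i),Y_e(i))$ is a Markov chain. So each summand is at most $\Gamma_k$. Now (6) proves (a), and (7) proves (b).

For (c), bound (6) and (7) by
$$I(V;\mathbf Y|\mathbf Z)-I(V;\mathbf Y_e|\mathbf Z)\le I(V;\mathbf Y|\mathbf Z,\mathbf Y_e)\le\sum_iH(Y(i)|Y_e(i)),$$
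with $Y=Y_k$ or $Y=(Y_1,Y_2)$, and let $Q$ be a uniform time index. ∎

### D. Some Implications

Let $C_k^{\rm co}=\max_{p(v,x_1,x_2)}[I(V;Y_k)-I(V;Y_e)]$. This is the secrecy capacity to receiver $k$ when one sender controls both inputs [10].

**Corollary 10.** *For every discrete $\mathsf W$,*
$$\frac{C_k^{\rm co}}{\min\{|\mathcal X_1|,|\mathcal X_2|\}}\le\Gamma_k\le C_k^{\rm co}.$$
*If $\mathsf G$ is interfering, user $k$ has a positive secrecy rate on $\mathsf W\times\mathsf G$ if and only if $C_k^{\rm co}>0$.*

*Proof.* The upper bound follows by conditioning on $U$. For the lower bound, let $p(v,x_1,x_2)$ attain $C_k^{\rm co}$. Since $p(x_1,x_2)\le p(x_1)$, the product law $p(x_1)/|\mathcal X_2|$ is a mixture in which $p(x_1,x_2)$ has weight $1/|\mathcal X_2|$. Let $U$ indicate that component. Use the optimal $V$ on it, and a constant $V$ elsewhere. The same argument applies with the inputs exchanged.

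Finally, $\ell$ uses of $\mathsf W\times\mathsf G$ contain one use of $\mathsf W\times\mathsf G^\ell$. Hence
$$\tfrac1\ell\,\mathbb C(\mathsf W\times\mathsf G^\ell)\subset\mathbb C(\mathsf W\times\mathsf G)\subset\mathbb C(\mathsf W\times\mathsf G^\ell),$$
and Theorem 5 applies. ∎

We next show that this positivity can be created from nothing. Let $\mathsf W_q$ have inputs in $\mathbb Z_q$, $q\ge2$. Both receivers see $Y=(J,X_J)$, where $J$ is uniform on $\{1,2\}$. Independently, the eavesdropper sees $(X_1,X_2)$ with probability $3/4$, and an erasure otherwise.

**Theorem 11.**

1. *$\mathbb C(\mathsf W_q)=\{(0,0)\}$. If $\mathsf G$ is the public adder $Z=A_1+A_2\bmod q$, then $\mathbb C(\mathsf W_q\times\mathsf G)$ consists of the nonnegative pairs with $R_1+R_2\le\frac14\log q$.*

2. *For $N\ge1$, let $\mathsf G_N$ output $A_1\oplus A_2$, flipped with probability $(1-\theta)/2$, where $\theta=1/(4N)$. Both users have positive secrecy rates on $\mathsf W_2\times\mathsf G_N$. However, the region of [1], applied to $n$ uses of this channel, is $\{(0,0)\}$ for every $n\le N$.*

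*Proof.* Suppose that the input of $\mathsf W_q^n$ has law $p_1(\mathbf x_1)p_2(\mathbf x_2)w(\mathbf x_1,\mathbf x_2)$, with $\max w\le2\min w$. We claim that
$$I(V;\mathbf Y)\le I(V;\mathbf Y_e)\quad\text{whenever }V\to\mathbf X\to(\mathbf Y,\mathbf Y_e).\tag{9}$$

Use (8) with constant $\mathbf Z$. Conditioning on $U_i=u$ only fixes some coordinates of $\mathbf X_1$ and $\mathbf X_2$. So the conditional law $\pi$ of $X(i)$ satisfies $c\mu\le\pi\le2c\mu$ for some product law $\mu$ and some $c>0$.

Fix the kernel $p(v|x)$ under this conditioning, and let subscripts indicate the input law. As in the Holley–Stroock perturbation argument [18], write
$$I_\pi(V;X_2|X_1)=\min_{\nu(\cdot|\cdot)}\sum_x\pi(x)\,D\big(p(\cdot|x)\,\|\,\nu(\cdot|x_1)\big),$$
and similarly for $I_\pi(V;X_1|X_2)$ and $I_\pi(V;X)$. These expressions are monotone and homogeneous in $\pi$. Hence
$$\begin{aligned}I_\pi(V;X_2|X_1)+I_\pi(V;X_1|X_2)&\ge c\,[I_\mu(V;X_2|X_1)+I_\mu(V;X_1|X_2)]\\&\ge c\,I_\mu(V;X)\ \ge\ \tfrac12I_\pi(V;X).\end{aligned}$$
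The middle step uses $I_\mu(V;X_1|X_2)\ge I_\mu(V;X_1)$, which holds by independence. It follows that
$$I_\pi(V;Y)=I_\pi(V;X)-\tfrac12\big[I_\pi(V;X_2|X_1)+I_\pi(V;X_1|X_2)\big]\le\tfrac34I_\pi(V;X)=I_\pi(V;Y_e).$$
Every summand of (8) is thus nonpositive, which proves (9).

*Part 1.* Fano's inequality and (9) with $w=1$ give $\mathbb C(\mathsf W_q)=\{(0,0)\}$.

With the adder, let $A_k=X_k$ be uniform. Then $H(X_k|Z,Y)=0$ and $H(X_k|Z,Y_e)=\frac14\log q$. Lemma 6(b) gives this rate to either user, and time sharing gives the triangle. Conversely, the information difference in (7) is at most $I(\mathbf X;\mathbf Y|\mathbf Y_e)\le\frac n4\log q$.

*Part 2.* A uniform $V=X_1=X_2$ shows that $C_k^{\rm co}\ge\frac14$. Corollary 10 then gives positivity.

Now take independent inputs to $n\le N$ uses. Given $\mathbf Z=\mathbf z$, the law of $\mathbf X$ is a product law times a weight proportional to $p(\mathbf z|\mathbf x)$. The ratio of any two weights is at most
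$$\Big(\frac{1+\theta}{1-\theta}\Big)^n\le e^{2/3}<2.$$
By (9), every auxiliary variable $V$ satisfies
$$I(V;\mathbf Y,\mathbf Z)\le I(V;\mathbf Y_e,\mathbf Z).\tag{10}$$

In the notation of [1], take $V=(C_1,S_1,C_2,O_2)$. The region of [1] requires that:

- the message and randomization rates of $V$ sum to at most $I(V;Y_1|Q)$;
- all randomization rates sum to $I(V,O_1,S_2;Y_e|Q)$;
- those of $O_1,S_2$ sum to at most $I(O_1,S_2;Y_e|V,Q)$.

Hence $R_1\le I(V;Y_1|Q)-I(V;Y_e|Q)$, where the outputs now include $\mathbf Z$. The inputs are independent given $Q$, so (10) forces $R_1=0$. The same argument gives $R_2=0$. ∎

This example also bears on converses. For $Y_1=Y_2$, Theorem 3 in the arXiv version of [2] bounds the sum rate by the maximum of $I(V_1,V_2;Y_1|U)-I(V_1,V_2;Y_e|U)$, with inputs independent *given* $U$. By (10), that maximum is zero for $\mathsf W_2\times\mathsf G_1$, whose secrecy capacity is positive. So that bound does not hold as stated. Definition 4 imposes independence only after averaging over $U$.

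## IV. The Gaussian Channel with a Public Side Channel

For a positive semidefinite $2\times2$ matrix $K$, put
$$\psi_k(K)=\gamma(h_k^TKh_k)-\gamma(h_e^TKh_e).$$
Let $\mathcal R^{\rm DPC}(\Sigma)$ be the closed convex hull of the nonnegative pairs satisfying
$$R_j\le[\psi_j(K)]^+,\qquad R_k\le[\psi_k(K')-\psi_k(K)]^+$$
for some order $\{j,k\}=\{1,2\}$ and some $0\preceq K\preceq K'\preceq\Sigma$. This is the secret dirty-paper region.

We use the converse of Ekrem and Ulukus [19]. It states that a single encoder which knows both messages, and controls $X$ subject to the covariance constraint $\mathbb E[XX^T]\preceq\Sigma$, achieves no secrecy rate pair outside $\mathcal R^{\rm DPC}(\Sigma)$.

**Theorem 12.** *For the Gaussian IC-EE $\mathsf W$ with any gains and any positive powers, and for any public channel $\mathsf G$,*
$$\mathbb C(\mathsf W|\mathsf G)=\begin{cases}\mathcal R^{\rm DPC}(\Sigma)&\text{if }\mathsf G\text{ is interfering},\\ \mathbb C(\mathsf W)&\text{otherwise.}\end{cases}$$

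*Proof.* The proof of Part 1 of Theorem 5 covers the non-interfering case, because concatenating blocks preserves the power constraints. Let $\mathsf G$ be interfering.

*Achievability.* By symmetry take $j=1$. By continuity, assume that $0\prec K\prec K'\prec\Sigma'=(1-\eta)\Sigma$ for some $\eta>0$. Let
$$X=U+B_1+B_2,$$
where the summands are independent centered Gaussian vectors with covariances $\Sigma'-K'$, $K$ and $K'-K$. The matrix $\Sigma'$ is diagonal, so $X_1$ and $X_2$ are independent. Thus the public variable $U$ cancels the correlation that beamforming needs.

Put $\sigma=h_1^TKh_1$, and choose
$$V_2=B_2,\qquad V_1=h_1^TB_1+\frac{\sigma}{1+\sigma}\,h_1^TB_2.$$
Costa's identity [20] gives $I(V_1;Y_1|U)-I(V_1;V_2|U)=\gamma(\sigma)$. Also, $I(V_1;Y_e|U,V_2)\le\gamma(h_e^TKh_e)$. Therefore
$$\begin{aligned}I(V_1;Y_1|U)-I(V_1;V_2|U)-I(V_1;Y_e|U,V_2)&\ge\psi_1(K),\\ I(V_2;Y_2|U)-I(V_2;Y_e|U)&=\psi_2(K')-\psi_2(K).\end{aligned}\tag{11}$$
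For finite auxiliary variables, the left sides are the expressions inside the brackets in (2).

We pass to finite alphabets in two steps. First, quantize $U,V_1,V_2$ separately. Since $U$ is independent of $(V_1,V_2)$, we have $I(V_1;V_2|U)=I(V_1;V_2)<\infty$. Every other term of (11) is a difference of finite unconditional mutual informations. So all terms converge as the quantizers are refined.

Second, fix those quantizers. Round each $X_k$ toward zero on a finite grid, and drive the channel with the rounded inputs. They remain independent and have second moments below $P_k$. As the grids grow and are refined, the joint law of the quantized auxiliary variables and each output converges in total variation, because the noise is Gaussian. By (1), the rates converge. Lemma 9 now proves achievability.

*Converse.* Take codes achieving $(R_1,R_2)$ on $\mathsf W\times\mathsf G^\ell$, so that (5) holds. Subtract from each input symbol its mean. This shifts the outputs by constants and leaves $r_k^{(n)}$ unchanged. The centered inputs are independent, so
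$$\frac1n\sum_{i=1}^n\mathbb E[X(i)X(i)^T]$$
is diagonal and at most $\Sigma$.

Apply Lemma 6(a) to $\mathsf W^n$, with $(U,V_1,V_2)=(\mathbf Z,W_1,W_2)$. It gives a joint encoder with rates approaching $r_k^{(n)}/n$, and this encoder uses no public channel.

Fix $\eta>0$. By Lemma 6(c) and the law of large numbers, the empirical second-moment matrix of its input is at most $(1+\eta)\Sigma$ with probability tending to one. Let it send zero otherwise. Then [19] gives
$$\tfrac1n\big(r_1^{(n)},r_2^{(n)}\big)\in\mathcal R^{\rm DPC}((1+\eta)\Sigma).$$
Dividing $K$ and $K'$ by $1+\eta$ changes each $\gamma$ term by at most $\gamma(\eta)$. Letting $\eta\to0$ and $n\to\infty$ completes the proof. ∎

### A. Numerical Results and Discussion

The largest $R_k$ in Theorem 12, for interfering $\mathsf G$, is the two-antenna wiretap capacity under the constraint $\Sigma$. By [21], it equals $\frac12\log\lambda_k$, where $\lambda_k$ is the largest generalized eigenvalue of the pair
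$$\big(I+\Sigma^{1/2}h_kh_k^T\Sigma^{1/2},\ \ I+\Sigma^{1/2}h_eh_e^T\Sigma^{1/2}\big).$$
Put $a=h_k^T\Sigma h_k$, $b=h_e^T\Sigma h_e$ and $d=P_1P_2\det[h_k\ h_e]^2$. Then $\lambda_k$ is the larger root of
$$(1+b)\lambda^2-(2+a+b+d)\lambda+(1+a)=0.$$

The asymmetric example of [1] has $c_{12}=1.9$, $c_{21}=1$, $c_{1e}=0.5$, $c_{2e}=1.6$ and $P_1=P_2=10$. The largest rates are then about $0.81$ bit for user 1 and $1.41$ bits for user 2. User 2, who obtains no secrecy from cooperative TDMA in [1], has the larger value.

The gain over the unassisted channel is unbounded. If $P_1=P_2=P$ and $h_k,h_e$ are linearly independent, then $\lambda_k$ grows linearly in $P$. User $k$ alone therefore reaches $\frac12\log P+O(1)$. Without a public channel, the secrecy sum capacity is $\frac13\log P+o(\log P)$ for almost all gains [22].

The remaining loss relative to full cooperation is at most a factor of two in power. Indeed, every positive semidefinite matrix with diagonal entries at most $P_1/2$ and $P_2/2$ is at most $\Sigma$. So whatever fully cooperating transmitters achieve at half the powers lies in $\mathbb C(\mathsf W|\mathsf G)$.

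## V. Conclusion

Interference that reaches the receivers and the eavesdropper identically is still a resource for secrecy. When it is freely available, its value does not depend on its strength. For discrete channels, finitely many public uses give each user's largest rate exactly, and give the whole region for common or deterministic receivers. For the Gaussian channel, unlimited public uses give the secret dirty-paper region.

Our $\ell_0$ is large, and we have not tried to minimize it. The full region for general discrete channels is given only in multi-letter form, and the Gaussian region is obtained only as $\ell\to\infty$.
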